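# One Contrastive Sample Suffices: Asymptotic Optimality of Contrastive Adaptive Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Adaptive Design trains a design policy by maximizing a contrastive lower bound on the expected information gain (EIG). With $L$ contrastive samples the bound cannot exceed $\log(L+1)$, which suggests that $L$ must be exponential in the EIG. We prove that, for smooth models and long experiments, this bias does not affect the quality of the optimal policy. For every choice of $L$, including $L=1$, maximizers of the bound attain the optimal EIG up to $o(1)$ nats, although that optimum diverges. The theorem allows unbounded priors and mild singularities, and it covers all three benchmarks on which the method was introduced. Adaptivity is essential: static designs can lose any prescribed number of nats whenever $L=o(e^{\mathrm{EIG}})$. For arbitrary models and horizons, we show that every maximizer gains at least the best cutoff rate minus six nats, and that this is sharp up to the constant.

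## 1 Introduction

Bayesian optimal experimental design chooses experiments to maximize the expected information gain about a parameter (Lindley, 1956). Deep Adaptive Design (DAD; Foster et al., 2021) makes this practical in real time by learning a design policy offline. Because the EIG is doubly intractable, the policy is trained on a lower bound, sequential prior contrastive estimation (sPCE).

The existing justification for this substitution is that the bound becomes tight as the number $L$ of contrastive samples grows. Tightness requires $L+1\gtrsim e^{\mathrm{EIG}}$, and the method is used well outside that range. The original location finding policy was trained with $L=2000$, so its objective was capped at $7.6$ nats, yet its estimated EIG was at least $10.9$ nats. How good is the policy that a saturated bound selects?

Our main result, Theorem 3, is that in smooth models it is asymptotically optimal among all policies, for every $L$. The gap between the bound and the EIG can diverge while the information lost by optimizing the bound tends to zero.

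The reason is adaptivity. The two objectives weight parameter values very differently. A static design must compromise between those values, so the weights matter (Proposition 4). An adaptive policy can locate the parameter and then use the best design for it.

The proof must handle the actual maximizer, whose form is unknown and whose objective may be dominated by a few nearly unidentifiable parameters. We show that any policy can give up a small number of experiments almost without changing its behaviour. Using those experiments, we modify the maximizer on the well-identified parameters alone, and deduce that it was already optimal there.

## 2 Background

### 2.1 Policies and contrastive bounds

A parameter $\theta_0$ is drawn from a prior $p$. At steps $t=1,\dots,T$, a policy $\pi$ chooses a design $\xi_t$ from the history $h_{t-1}$ and observes $y_t\sim p(y|\theta_0,\xi_t)$. Write
$$\rho(\theta)=\prod_{t=1}^T\frac{p(y_t|\theta,\xi_t)}{p(y_t|\theta_0,\xi_t)}.$$
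Let $\theta',\theta_1,\dots,\theta_L$ be further independent prior draws, and let $\mathbb E'$ average over $\theta'$ only. The total EIG and the sPCE bound are
$$\mathcal I_T(\pi)=-\mathbb E\log\mathbb E'\rho(\theta'),\qquad \mathcal L_T(\pi,L)=\log(L+1)-\mathbb E G,$$
where $G=\log\big(1+\sum_{\ell=1}^L\rho(\theta_\ell)\big)$ is the *contrastive loss*. The bound is nondecreasing in $L$ and at most $\mathcal I_T(\pi)$ (Foster et al., 2021, proof of Theorem 2). We allow policies to use an independent random seed. Both objectives are averages over the seed, so their suprema are unchanged.

The loss $G$ is the log loss of the Bayes rule for finding $\theta_0$ in a shuffled list $\theta_{0:L}$. Hence every positive critic $c(\theta)$ computed from the history and the seed satisfies
$$\mathbb EG\le\mathbb E\log\Big(1+\sum_{\ell=1}^L\frac{c(\theta_\ell)}{c(\theta_0)}\Big).\tag{1}$$

### 2.2 Locally optimal design

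For $\theta\in\mathbb R^d$, let $J(\theta,\xi)$ be the Fisher information of one experiment, and let $J(\theta,\nu)$ be its average over $\xi\sim\nu$. Put
$$D(\theta)=\sup_\nu\det J(\theta,\nu),$$
where $\nu$ ranges over finitely supported distributions. This is the locally D-optimal value, available to an experimenter who already knows $\theta$.

## 3 Beyond the Contrastive Ceiling

A saturated bound still carries information through its distance from the ceiling. Define the *cutoff rate* of a policy by $\mathcal R_T(\pi)=-\log\mathbb E\sqrt{\rho(\theta_1)}$.

**Theorem 1 (Arbitrary models).** *For every model, every $T$ and every $L\ge1$, any maximizer $\hat\pi$ of $\mathcal L_T(\cdot,L)$ satisfies*
$$\mathcal I_T(\hat\pi)\ge\sup_\pi\mathcal R_T(\pi)-6.$$

The right side does not involve $L$. Without further assumptions, this guarantee is sharp up to the constant, even for exponentially large $L$.

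**Proposition 2.** *For every integer $K$ there is a discrete model in which, whenever $1\le L<\frac14(4/3)^T$, every maximizer satisfies*
$$\mathcal I_T(\hat\pi)\le T\log2\le\sup_\pi\mathcal R_T(\pi),\qquad\text{while}\qquad \sup_\pi\mathcal I_T(\pi)\ge\tfrac K3\,T\log2.$$

The proofs are in Appendices A and B.

## 4 Optimality for Every $L$

### 4.1 Assumptions

Let $\Theta\subseteq\mathbb R^d$ be open, with a bounded, continuous, positive prior density. The design space need not be compact. The likelihood is positive, jointly measurable and three times continuously differentiable in $\theta$. We assume the usual identities: the score has mean zero, and $J$ is minus the expected Hessian of the log-likelihood.

**Assumption 1 (Smoothness).** There is a measurable $B:\Theta\to[1,\infty)$ with $\mathbb EB(\theta_0)^\gamma<\infty$ for some $\gamma>0$, such that the following hold for each $\theta$. We have $|\theta|\le B(\theta)$, the ball $U_\theta$ of radius $1/B(\theta)$ about $\theta$ lies in $\Theta$, and $p\ge1/B(\theta)$ on $U_\theta$. For all $\xi$, all $t\in U_\theta$ and $j=1,2,3$,
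$$\mathbb E_{y\sim p(\cdot|t,\xi)}\sup_{t'\in U_\theta}\|\nabla^j\log p(y|t',\xi)\|^2\le B(\theta)^2.$$

To measure identifiability, fix a distribution $w$ on designs and define the Hellinger distance
$$H(\theta,\theta')^2=1-\iint\sqrt{p(y|\theta,\xi)\,p(y|\theta',\xi)}\,dy\,w(d\xi).$$
The *identifiability radius* $\kappa(\theta)$ is the largest $u\in[0,1]$ such that $H(t,t')\ge u|t-t'|$ for all $t,t'$ in the open $H$-ball of radius $u$ about $\theta$.

**Assumption 2 (Identifiability).** For some $w$, one of the following holds.

**(a)** $\mathbb E\kappa(\theta_0)^{-d}<\infty$.

**(b)** $\mathbb E\kappa(\theta_0)^{-\gamma}<\infty$ for some $\gamma>0$. For some $a\in[0,1)$ and $C<\infty$,
$$\mathbb P\{H(\theta_0,\theta_1)\le\eta\}\le C\eta^{d-a}\quad\text{for all }\eta>0.$$
For some $\theta_*$ and every $q\ge1$, the $q$th moment of $p(y|\theta_*,\xi)/p(y|\theta,\xi)$ under $y\sim p(\cdot|\theta,\xi)$ is bounded uniformly in $(\theta,\xi)$.

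Alternative (b) accommodates singularities, such as two sources that coincide.

### 4.2 The main result

Write $\operatorname{Ent}$ for differential entropy and $\varphi$ for the standard normal density on $\mathbb R^d$.

**Theorem 3 (One contrastive sample suffices).** *Let Assumptions 1 and 2 hold, and let $L=L(T)\ge1$ be arbitrary. Suppose that the policies $\pi_T$ satisfy*
$$\sup_\pi\mathcal L_T(\pi,L)-\mathcal L_T(\pi_T,L)=o\big(\min\{1,LT^{-d/2}\}\big).\tag{2}$$
*Then, as $T\to\infty$,*
$$\sup_\pi\mathcal I_T(\pi)-\mathcal I_T(\pi_T)\to0.$$
*Moreover,*
$$\mathcal I_T(\pi_T)=\tfrac d2\log T+\operatorname{Ent}(p)-\operatorname{Ent}(\varphi)+\tfrac12\mathbb E\log D(\theta_0)+o(1),\tag{3}$$
*and under $\pi_T$ we have $\det\big(T^{-1}\sum_tJ(\theta_0,\xi_t)\big)-D(\theta_0)\to0$ in probability.*

Exact maximizers satisfy (2). No exploration or consistency is assumed of $\pi_T$. The proof is in Appendix A.

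The theorem also applies to InfoNCE training with a learned critic (Ivanova et al., 2021). By (1), a policy and critic that jointly maximize InfoNCE to within the tolerance in (2) yield a policy satisfying (2).

### 4.3 The role of adaptivity

In these models $e^{\mathrm{EIG}}$ is of order $T^{d/2}$. For static designs, that many contrastive samples can really be needed.

**Proposition 4.** *(i) Under Assumption 1, if $LT^{-d/2}\to\infty$, then $\sup_\pi\{\mathcal I_T(\pi)-\mathcal L_T(\pi,L)\}\to0$.*

*(ii) For every $K$ there is a model with $d=1$, satisfying Assumptions 1 and 2(a), with the following property. If $L=o(\sqrt T)$, then for all large $T$, every maximizer of the bound over static designs has EIG at least $K$ below that of the best static design.*

## 5 Related Work

The sPCE bound descends from InfoNCE (van den Oord et al., 2018; Poole et al., 2019) and its use in static design (Foster et al., 2020). McAllester and Stratos (2020) showed that logarithmic ceilings are unavoidable for distribution-free, high-confidence lower bounds on mutual information. The ceiling and the cost of nested sampling have motivated replacements for sPCE, including cross-entropy bounds (Blau et al., 2023) and score matching (Phillips et al., 2026). We instead study the policy selected by the unmodified objective.

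Ma and Collins (2018) proved that contrastive estimation of a conditional model is consistent with any number of negatives. There the data distribution is fixed, whereas here it is what is being optimized. Ryu et al. (2025) identify the optimal InfoNCE value with a multiway Jensen–Shannon divergence. Dorent et al. (2025) convert a bounded Jensen–Shannon objective into an unbounded lower bound on mutual information. Theorem 1 is in the same spirit, and is related to the inequalities between guessing, entropy and cutoff rate of Massey (1994) and Arikan (1996).

The closest optimality results concern the myopic policy that maximizes the exact one-step EIG (Paninski, 2005; Kujala, 2016). The expression in (3) is the one suggested by those papers and by Clarke and Barron (1990). Our contribution is that contrastive maximizers attain it for every $L$.

Two ideas in the proof have classical sources. Averaging over the parameter restores asymptotic normality in adaptive experiments (Woodroofe, 1989; Le Cam and Yang, 2000). Altering $o(\sqrt T)$ randomly placed observations is undetectable, which is the square-root law of covert communication (Bash et al., 2013). We prove the forms that we need.

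## 6 Examples

**Proposition 5.** *Theorem 3 applies to the three models of Foster et al. (2021), with their original priors and design spaces.*

**Location finding in 2D.** Two sources with Gaussian priors emit signals that decay with distance. After ordering the sources, Assumption 2(b) holds with $d=4$ and $a=1/2$.

**Hyperbolic temporal discounting.** A participant chooses between immediate and delayed rewards. The derivatives of the log-likelihood blow up as the response noise tends to zero, which Assumption 1 permits. Assumption 2(a) holds with $d=2$.

**Death process.** Infections are counted at chosen times. Assumption 2(a) holds for the logarithm of the infection rate, with $d=1$.

Appendix C verifies these claims.

## 7 Discussion

**Limitations and Future Work.** Theorem 3 is asymptotic and gives no rate, so it does not certify the published policies at their short horizons. It concerns the population objective and does not analyse network capacity or gradient training.

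The tolerance in (2) also shrinks like $LT^{-d/2}$. A small $L$ may therefore demand many simulated trajectories, and we claim no reduction in total training cost. The result is compatible with the empirical advantages reported for other objectives. We do not know whether the restriction $a<1$ can be removed for analytic models.

**Conclusions.** The contrastive ceiling limits how much information the bound can report. In smooth models it asymptotically costs an optimal adaptive policy nothing. It can be costly for static designs and for nonsmooth models.

## References

Arikan, E. (1996). An inequality on guessing and its application to sequential decoding. *IEEE Trans. Inf. Theory*.

Bash, B., Goeckel, D., and Towsley, D. (2013). Limits of reliable communication with low probability of detection on AWGN channels. *IEEE JSAC*.

Blau, T., Chades, I., Dezfouli, A., Steinberg, D., and Bonilla, E. (2023). Statistically efficient Bayesian sequential experiment design via reinforcement learning with cross-entropy estimators. arXiv:2305.18435.

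Clarke, B. and Barron, A. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inf. Theory*.

Dorent, R., Golland, P., and Wells, W. (2025). Connecting Jensen–Shannon and Kullback–Leibler divergences. *NeurIPS*.

Foster, A., Jankowiak, M., O'Meara, M., Teh, Y. W., and Rainforth, T. (2020). A unified stochastic gradient approach to designing Bayesian-optimal experiments. *AISTATS*.

Foster, A., Ivanova, D., Malik, I., and Rainforth, T. (2021). Deep adaptive design: Amortizing sequential Bayesian experimental design. *ICML*.

Ivanova, D., Foster, A., Kleinegesse, S., Gutmann, M., and Rainforth, T. (2021). Implicit deep adaptive design. *NeurIPS*.

Kujala, J. (2016). Asymptotic optimality of myopic information-based strategies for Bayesian adaptive estimation. *Bernoulli*.

Le Cam, L. and Yang, G. (2000). *Asymptotics in Statistics*, 2nd ed. Springer.

Lindley, D. (1956). On a measure of the information provided by an experiment. *Ann. Math. Statist.*

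Ma, Z. and Collins, M. (2018). Noise contrastive estimation and negative sampling for conditional models. *EMNLP*.

Massey, J. (1994). Guessing and entropy. *ISIT*.

McAllester, D. and Stratos, K. (2020). Formal limitations on the measurement of mutual information. *AISTATS*.

Paninski, L. (2005). Asymptotic theory of information-theoretic experimental design. *Neural Computation*.

Phillips, A., Kerrigan, G., and Rainforth, T. (2026). Bayesian experimental design via score matching. *UAI*.

Poole, B., Ozair, S., van den Oord, A., Alemi, A., and Tucker, G. (2019). On variational bounds of mutual information. *ICML*.

Ryu, J., Yeddanapudi, P., Xu, X., and Wornell, G. (2025). Contrastive predictive coding done right for mutual information estimation. arXiv:2510.25983.

van den Oord, A., Li, Y., and Vinyals, O. (2018). Representation learning with contrastive predictive coding. arXiv:1807.03748.

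Woodroofe, M. (1989). Very weak expansions for sequentially designed experiments: Linear models. *Ann. Statist.*

## A Proofs

Constants $c,C$ may change between lines and never depend on $T$ or $L$. We write $\mathbb E[X;E]$ for $\mathbb E[X1_E]$. Set $N=T^{d/2}$ and $\lambda_T=L/N$, and define
$$W_T=N\,\mathbb E'\rho(\theta'),\qquad M_T(s)=N\,\mathbb E'\big[1-e^{-s\rho(\theta')}\big],\qquad Y_T=\lambda_T^{-1}\mathbb E[G\mid\theta_0,h_T].$$
Then $\mathcal I_T(\pi)=\log N-\mathbb E\log W_T$, and maximizing the bound means minimizing $\mathbb EY_T$. The identity $\log(1+x)=\int_0^\infty s^{-1}e^{-s}(1-e^{-sx})\,ds$ gives
$$Y_T=\int_0^\infty\frac{e^{-s}}s\,\frac{1-(1-M_T(s)/N)^L}{\lambda_T}\,ds.\tag{4}$$

### A.1 Arbitrary models

**Lemma 1.** *There is a random variable $U$ with $\mathbb P(U\le x)\le x$ for all $x\ge0$ such that*
$$\log W_T\le\log(6Y_T)+3\lambda_TY_T+\log(1/U).$$

*Proof.* Let $V=\mathbb E'\min\{\rho,1\}$. For $s\le1$ we have $M_T(s)/N\ge sV/2$. Since $1-(1-x)^L\ge Lx/(1+Lx)$, equation (4) gives
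$$\lambda_TY_T\ge e^{-1}\int_0^1\frac{LV/2}{1+sLV/2}\,ds=e^{-1}\log(1+LV/2).$$
Using $e^x-1\le xe^x$, we obtain $NV\le6Y_Te^{3\lambda_TY_T}$.

Let $U$ be the posterior probability of $\{\theta:\rho(\theta)\le1\}$. Then $UW_T\le NV$. Given the history, $\theta_0$ is a posterior draw, and $U$ is the posterior distribution function of the likelihood evaluated at that draw. Hence $\mathbb P(U\le x)\le x$. ∎

**Proof of Theorem 1.** Fix a policy $\pi$ with cutoff rate $\mathcal R$. Since $G\le\sum_\ell\sqrt{\rho(\theta_\ell)}$, its expected loss is at most $Le^{-\mathcal R}$. The same then holds for $\hat\pi$.

If $L\le e^{\mathcal R}$, Lemma 1 and Jensen's inequality give $\mathbb E\log W_T\le\log(6Ne^{-\mathcal R})+4$ under $\hat\pi$. Thus $\mathcal I_T(\hat\pi)\ge\mathcal R-6$.

Otherwise put $L'=\lfloor e^{\mathcal R}\rfloor$. Then
$$\mathcal I_T(\hat\pi)\ge\mathcal L_T(\pi,L)\ge\mathcal L_T(\pi,L')\ge\log(L'+1)-1\ge\mathcal R-1.\qquad∎$$

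### A.2 Consequences of the assumptions

Let $t,t'\in U_\theta$ and $B=B(\theta)$. Uniformly in $\xi$,
$$\mathrm{KL}\big(p(\cdot|t,\xi)\,\|\,p(\cdot|t',\xi)\big)\le\tfrac B2|t-t'|^2,\quad\|J(t,\xi)\|\le B,\quad\|J(t,\xi)-J(t',\xi)\|\le3B^{3/2}|t-t'|.\tag{5}$$
The first two bounds follow from Taylor's theorem and the score identities. For the third, changing the argument of the Hessian costs at most $B|t-t'|$. Changing the law of $y$ costs at most $2B\sqrt{\mathrm{KL}}$, by Cauchy–Schwarz and $\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}$. In particular, $H$ and $D$ are continuous.

The definition of $\kappa$ and the triangle inequality give
$$|\kappa(\theta)-\kappa(\theta')|\le H(\theta,\theta'),\qquad H(\theta,\theta')\ge\kappa(\theta)\min\{|\theta-\theta'|,1\}.\tag{6}$$
Since $H^2\le\mathrm{KL}/2$, we have $H(\theta,\theta+u)^2\le\frac14u^\top J(\theta,w)u+O(|u|^3)$. Therefore $\kappa^{2d}\le D\le B^d$. Consequently
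$$v_*(\theta):=p(\theta)/\sqrt{D(\theta)}$$
satisfies $v_*\le C\kappa^{-d}$ and $\mathbb E|\log v_*(\theta_0)|<\infty$. Below, $\kappa$ and $v_*$ without arguments are evaluated at the true parameter.

**Lemma 2.** *The negative parts $(\log W_T)_-$ are uniformly integrable over all $T$ and all policies.*

*Proof.* Condition on $\theta_0$ and put $B=B(\theta_0)$. Let $\mathcal B$ be the ball of radius $1/(B\sqrt T)$ about $\theta_0$, so that $Np(\mathcal B)\ge cB^{-d-1}$.

For $\theta'\in\mathcal B$, expand $\log\rho(\theta')$ to first order. The linear term is a martingale with $L^2$ norm at most $1$. The remainder has $L^2$ norm at most $1/2$. Jensen's inequality gives
$$\log W_T\ge\log c-(d+1)\log B+\mathbb E'[\log\rho(\theta')\mid\theta'\in\mathcal B].$$
The last term is bounded in $L^2$, and $\log B$ has a fixed integrable law. ∎

**Proof of Proposition 4(i).** Jensen's inequality gives $\mathbb EG\le\mathbb E\log(1+\lambda_TW_T)$. Hence
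$$\mathcal I_T(\pi)-\mathcal L_T(\pi,L)\le\mathbb E\log\big(1+(\lambda_TW_T)^{-1}\big).$$
By Lemma 2, this tends to zero uniformly in $\pi$ when $\lambda_T\to\infty$. ∎

### A.3 Limits of arbitrary policies

Take any sequence of policies, and suppose that $\lambda_T\to\lambda\in[0,\infty)$. Put
$$S_T=T^{-1/2}\sum_t\nabla\log p(y_t|\theta_0,\xi_t),\qquad A_T=T^{-1}\sum_tJ(\theta_0,\xi_t).$$
Both are tight by Assumption 1. Let $W_T^r$ and $M_T^r(s)$ denote $W_T$ and $M_T(s)$ with the integral restricted to $|\theta'-\theta_0|\le r/\sqrt T$.

Every subsequence has a further subsequence on which
$$\big(\theta_0,S_T,A_T,W_T,Y_T,M_T(s),W_T^r,M_T^r(s)\big)_{s\in\mathbb Q_{>0},\,r\in\mathbb N}$$
converges jointly in law, with the nonnegative scalar entries taking values in $[0,\infty]$. By Skorokhod representation we may treat this convergence as almost sure. We denote limits by dropping $T$. Since $M_T(s)$ increases and $M_T(s)/s$ decreases in $s$, convergence of $M_T(s)$ extends to all $s>0$.

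Let $g_\lambda(m)=(1-e^{-\lambda m})/\lambda$, with $g_0(m)=m$. For $Z\sim N(0,I_d)$, define
$$\psi(s,z)=\int_{\mathbb R^d}\Big(1-\exp\big(-se^{u\cdot z-|u|^2/2}\big)\Big)du,\qquad F_\lambda(v)=\mathbb E\int_0^\infty\frac{e^{-s}}s\,g_\lambda\big(v\psi(s,Z)\big)\,ds.$$
The inequality $1-e^{-x}\le\sqrt x$ gives $\mathbb E\psi(s,Z)\le C\sqrt s$, and so $F_\lambda(v)\le Cv$. Concavity gives $F_\lambda(kv)\le kF_\lambda(v)$ for $k\ge1$.

**Lemma 3.** *In any such limit, $v:=p(\theta_0)/\sqrt{\det A}$ lies in $[v_*,\infty]$. There is a standard normal $Z$, independent of $(\theta_0,A)$, such that*
$$W^r\uparrow v/\varphi(Z)\le W,\qquad M^r(s)\uparrow v\psi(s,Z)\le M(s)\qquad(r\to\infty).$$
*Moreover, $Y\ge\int_0^\infty s^{-1}e^{-s}g_\lambda(M(s))\,ds$.*

*Proof.* Since $\det A_T\le D(\theta_0)$, we have $v\ge v_*$. For fixed $r$,
$$\sup_{|u|\le r}\Big|\log\rho(\theta_0+u/\sqrt T)-u\cdot S_T+\tfrac12u^\top A_Tu\Big|\to0\quad\text{in probability}.\tag{7}$$
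Indeed, given $\theta_0$, the centred average Hessian has $L^2$ norm $O(T^{-1/2})$ by the martingale property. The third-order remainder has mean absolute value $O(T^{-1/2})$.

Fix $u$ and a continuous function $f$ with compact support in $\Theta\times\mathbb R^{d\times d}$. Writing $\mathbb E_\theta$ for expectation given the parameter $\theta$, a change of measure gives
$$\mathbb E\big[\rho(\theta_0+u/\sqrt T)f(\theta_0,A_T)\big]=\int p(\theta)\,\mathbb E_{\theta+u/\sqrt T}\,f\Big(\theta,\frac1T\sum_tJ(\theta,\xi_t)\Big)d\theta.$$
Shift the integration variable by $u/\sqrt T$. By continuity of $p$ and $f$, and by (5), the right side is $\mathbb Ef(\theta_0,A_T)+o(1)$. Here the constants in (5) are uniform for nearby points of a compact set, by taking a finite cover.

On that compact set, the chain rule for KL divergence and (5) bound $\mathbb E[\rho\log\rho\mid\theta_0]$ by $C|u|^2$. The integrand on the left is therefore uniformly integrable, and (7) yields
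$$\mathbb E\big[e^{u\cdot S-u^\top Au/2}f(\theta_0,A)\big]=\mathbb Ef(\theta_0,A).$$
This identifies the conditional moment generating function, so $S\sim N(0,A)$ given $(\theta_0,A)$.

By (7), $W^r=p(\theta_0)\int_{|u|\le r}e^{u\cdot S-u^\top Au/2}du$, with the corresponding formula for $M^r(s)$. If $A$ is invertible, take $Z=A^{-1/2}S$ and change variables. If $A$ is singular, then $S$ lies in its range, so the integrands are constant along its kernel. Both integrals then diverge as $r\to\infty$, and we take $Z$ to be an independent standard normal.

The last assertion is Fatou's lemma applied to (4). ∎

The next lemma shows that if distant parameters contribute nothing to $M(1)$, they do not affect the EIG.

**Lemma 4.** *Suppose that $M(1)=v\psi(1,Z)$ almost surely and that $\log(1+Y_T)+\lambda_TY_T$ is uniformly integrable. Then, along the subsequence,*
$$\mathcal I_T(\pi_T)-\log N\to-\mathbb E\log v-\operatorname{Ent}(\varphi).$$

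*Proof.* By Lemmas 1 and 2, $\log W_T$ is uniformly integrable. Thus $W$ and $v$ are finite, and it suffices to show that $W=v/\varphi(Z)$.

For $K>1$, let $Q_T$ be the posterior probability of $\{\theta:\rho(\theta)>K\}$. Since $x\le(K+1)(1-e^{-x})$ on $[0,K]$,
$$W_T-W_T^r\le(K+1)\big(M_T(1)-M_T^r(1)\big)+W_TQ_T.\tag{8}$$
Let $\tilde\theta$ be a fresh posterior draw, and let $\tilde W_T$ be $W_T$ with $\tilde\theta$ in place of $\theta_0$. Then $\tilde W_T$ has the same law as $W_T$, and $\rho(\tilde\theta)=W_T/\tilde W_T$. Hence
$$\mathbb EQ_T\le2\,\mathbb P\big(|\log W_T|>\tfrac12\log K\big).$$
It follows that the last term of (8) tends to zero in probability as $K\to\infty$, uniformly in $T$. For fixed $K$, the first term on the right vanishes as $T\to\infty$ and then $r\to\infty$. So $W=\lim_rW^r=v/\varphi(Z)$. ∎

### A.4 A comparison policy

Call a sequence of policies *exploring* if, for some $\varepsilon>0$ and all $\theta$ and $\theta_0$,
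$$\mathbb E\big[\sqrt{\rho(\theta)}\mid\theta_0\big]\le e^{-\varepsilon TH(\theta_0,\theta)^2}.$$
From now on, constants may depend on $\varepsilon$.

**Lemma 5.** *For an exploring sequence,*
$$\mathbb E[Y_T^2\mid\theta_0]^{1/2}\le4N\,\mathbb E'e^{-\varepsilon TH(\theta_0,\theta')^2/2}\le C\kappa^{-d},\qquad\mathbb E[G\mid\theta_0]\le2\log(1+C\lambda_T\kappa^{-d}).\tag{9}$$
*Along any convergent subsequence as above, $M(s)=v\psi(s,Z)$ for all $s$, and for every $u>0$,*
$$\limsup\mathbb E[Y_T;\kappa\ge u]\le\mathbb E[F_\lambda(v);\kappa\ge u].\tag{10}$$

*Proof.* Let $X_T=N\mathbb E'\rho^{1/4}$. The second fraction in (4) is at most $M_T(s)\le s^{1/4}X_T$, so $Y_T\le\Gamma(1/4)X_T\le4X_T$. By Minkowski's inequality and (6),
$$\mathbb E[X_T^2\mid\theta_0]^{1/2}\le N\mathbb E'e^{-\varepsilon TH^2/2}\le\|p\|_\infty\int e^{-\varepsilon\kappa^2|x|^2/2}dx+Ne^{-\varepsilon\kappa^2T/2}\le C\kappa^{-d}.$$
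This proves the first part of (9). The second follows from $G\le2\log(1+\sum_\ell\sqrt{\rho(\theta_\ell)})$ and Jensen's inequality.

Similarly,
$$\mathbb E[M_T(s)-M_T^r(s)\mid\theta_0]\le\sqrt s\,\Big(\|p\|_\infty\int_{|x|>r}e^{-\varepsilon\kappa^2|x|^2}dx+Ne^{-\varepsilon\kappa^2T}\Big).$$
On $\{\kappa\ge u\}$ this vanishes uniformly as $T\to\infty$ and then $r\to\infty$. Since $\kappa>0$ almost surely, $M(s)=v\psi(s,Z)$.

On the closed set $\{\kappa\ge u\}$, the second fraction in (4) has $L^2$ norm at most $Cs^{1/4}$. Uniform integrability for each $s$, followed by the reverse Fatou lemma in $s$, gives (10). ∎

Put $\delta=(1-a)/8$, taking $a=0$ under Assumption 2(a). Let $n=\lceil T^\delta\rceil$ and $\tau=T^{-\delta/3}$. A *pilot* consists of $n$ experiments with designs drawn independently from $w$.

**Lemma 6.** *There is an estimator $\hat\theta$ based on the pilot, with finite range, such that the event $\mathcal E=\{H(\hat\theta,\theta_0)>\tau\}$ has probability $O(T^{-2d})$.*

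*Proof.* Let $b=T^{2d/\gamma}$, with $\gamma$ from Assumption 1. Then $\mathbb P(B(\theta_0)>b)=O(T^{-2d})$. Let $\hat\theta$ maximize the pilot likelihood over the points of $\Theta\cap\{|t|\le b+1\}$ in a cubic lattice of spacing $T^{-2d-1}/(b\sqrt d)$. The number of these points is polynomial in $T$.

If $B(\theta_0)\le b$, the nearest lattice point $t$ lies in $U_{\theta_0}$. By (5) and Pinsker's inequality, the laws of the pilot under $\theta_0$ and $t$ differ by at most $T^{-2d}$ in total variation. Also $H(\theta_0,t)\le\tau/2$ for large $T$.

Under $t$, a point $t'$ with $H(t,t')>\tau/2$ has likelihood at least that of $t$ with probability at most $e^{-n\tau^2/4}$. This is Markov's inequality applied to the square root of the likelihood ratio. Since $n\tau^2\ge T^{\delta/3}$, a union bound completes the proof. ∎

For $\varepsilon\in(0,1)$, define a policy $\pi_T^\varepsilon$ as follows. Its first $\lceil\varepsilon T\rceil$ designs are independent draws from $w$, and the first $n$ of them serve as the pilot. Its remaining designs are independent draws from a distribution $\nu$ with $\det J(\hat\theta,\nu)\ge D(\hat\theta)-1/T$.

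This sequence is exploring. Each step of the first batch contributes a factor $1-H^2$ to $\mathbb E\sqrt\rho$, and each later step contributes a conditional factor at most $1$.

By (6) and Lemma 6, $\hat\theta\to\theta_0$ in probability. Then (5) and the conditional law of large numbers give $\det A\ge(1-\varepsilon)^dD(\theta_0)$ in every limit. Write $Y_T^\varepsilon$ for $Y_T$ under this policy. By (10), for $u>0$,
$$\limsup\mathbb E[Y_T^\varepsilon;\kappa\ge u]\le(1-\varepsilon)^{-d/2}\,\mathbb E[F_\lambda(v_*);\kappa\ge u].\tag{11}$$

### A.5 Borrowing experiments from a policy

**Lemma 7.** *Let Assumption 2(b) hold, let $\lambda_T\to0$, and let $\pi_T$ satisfy (2). Then $\mathbb EY_T\le CT^{a/2}$. Moreover, for each $\varepsilon$ and uniformly in $u\in(0,1]$,*
$$\mathbb E[Y_T;\kappa>u]\le\mathbb E[Y_T^\varepsilon;\kappa>u-2\tau]+o(1).\tag{12}$$

*Proof.* By (2), (9) and the bound on $\mathbb P(H\le\eta)$,
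$$\mathbb EY_T\le\mathbb EY_T^\varepsilon+o(1)\le CT^{a/2}.$$
For every policy, $\mathbb Ee^G\le L+1$, and $L\le N$ for large $T$. Hence $\|G\|_k=O(\log T)$ for each fixed $k$.

*The modified policy.* Define $\pi'$ to begin with the pilot. If $\kappa(\hat\theta)>u-\tau$, it continues as $\pi_T^\varepsilon$ and uses its own likelihood as the critic.

Otherwise it emulates a fresh $T$-step run of $\pi_T$. It marks each of the $T$ steps in advance, independently with probability $\beta=2n/T$. At an unmarked step it performs the requested experiment. At a marked step it performs no experiment and supplies $\pi_T$ with a draw from $p(\cdot|\theta_*,\xi_t)$. The critic is the likelihood of the emulated history, with every outcome treated as real.

The emulation fits the remaining budget if at least $n$ steps are marked; spare experiments are ignored. The contrary event has probability at most $e^{-n/4}$, by Chernoff's bound. On that event $\pi'$ uses arbitrary designs and a constant critic, whose loss is $\log(L+1)$.

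*The cost of emulation.* Consider the emulation without the budget constraint. Given $\theta_0$, it is independent of the pilot. Relative to a true run of $\pi_T$, its history has density $\Lambda_T$, where
$$\Lambda_t=\prod_{j\le t}\Big(1+\beta\Big[\frac{p(y_j|\theta_*,\xi_j)}{p(y_j|\theta_0,\xi_j)}-1\Big]\Big).$$
Under $\pi_T$ this is a martingale. For $q=8d/(1-a)$, Burkholder's inequality and Assumption 2(b) give
$$\|\Lambda_t-1\|_q^2\le C\beta^2\sum_{j<t}\|\Lambda_j\|_q^2.$$
Since $\beta\sqrt T\to0$, induction shows that $\|\Lambda_t\|_q\le2$ for all $t\le T$ when $T$ is large. Hence $\|\Lambda_T-1\|_q\le CT^{\delta-1/2}$.

Apply Hölder's inequality, using $\mathbb E_{\pi_T}G\le C\lambda_TT^{a/2}$ and $\lambda_T\ge T^{-d/2}$:
$$\begin{aligned}\mathbb E_{\pi_T}\big[|\Lambda_T-1|\,G\big]&\le\|\Lambda_T-1\|_q\,(\mathbb E_{\pi_T}G)^{1-2/q}\,\|G\|_2^{2/q}\\&\le C\lambda_T\,T^{\delta-1/2+a/2+d/q}\log T=o(\lambda_T).\end{aligned}\tag{13}$$
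The last step holds because the exponent equals $-(1-a)/4$.

*Comparison.* Outside $\mathcal E$, inequality (6) shows that the first branch implies $\kappa>u-2\tau$ and the second implies $\kappa\le u$. By Hölder's inequality, the loss on $\mathcal E$ in the two branches is at most
$$C(1+\|\Lambda_T\|_4)\,\mathbb P(\mathcal E)^{1/2}\log T=O(T^{-d}\log T)=o(\lambda_T).$$
The constant critic also contributes $o(\lambda_T)$. Since all losses are nonnegative, (1) and (13) give
$$\mathbb E_{\pi'}G\le\mathbb E_{\pi_T^\varepsilon}[G;\kappa>u-2\tau]+\mathbb E_{\pi_T}[G;\kappa\le u]+o(\lambda_T),$$
uniformly in $u$. By (2), $\mathbb E_{\pi_T}G\le\mathbb E_{\pi'}G+o(\lambda_T)$. Subtract $\mathbb E_{\pi_T}[G;\kappa\le u]$ and divide by $\lambda_T$. ∎

### A.6 Proof of Theorem 3

**Upper bound for all policies.** The variables $W_T$ and $A_T$ do not depend on $L$. For any sequence of policies, Lemmas 2 and 3 and Fatou's lemma give, along each convergent subsequence,
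$$\liminf\mathbb E\log W_T\ge\mathbb E\log v+\operatorname{Ent}(\varphi)\ge\mathbb E\log v_*+\operatorname{Ent}(\varphi).\tag{14}$$
Since $-\mathbb E\log v_*=\operatorname{Ent}(p)+\frac12\mathbb E\log D(\theta_0)$, the right side of (3) bounds $\sup_\pi\mathcal I_T(\pi)$ from above.

To prove (3), we may pass to a subsequence on which $\lambda_T\to\lambda\in[0,\infty]$. Suppose first that $\lambda<\infty$, and take a limit as in A.3. We establish two claims. The first is that $\log(1+Y_T)+\lambda_TY_T$ is uniformly integrable. The second is that
$$\limsup\mathbb E[Y_T;\kappa>u]\le\mathbb E[F_\lambda(v_*);\kappa>u]<\infty,\tag{15}$$
either for $u=0$ or for a sequence of values $u\downarrow0$.

**Case 1: $\lambda>0$, or Assumption 2(a) holds.** By (9), $\mathbb E[Y_T^\varepsilon\mid\theta_0]$ is dominated by a fixed integrable function. We can take $C(1+\log(1/\kappa))$ when $\lambda>0$, and $C\kappa^{-d}$ under Assumption 2(a). So (11) extends to $u=0$.

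By (2), $\mathbb EY_T\le\mathbb EY_T^\varepsilon+o(1)$. Letting $\varepsilon\downarrow0$ gives the first inequality of (15) with $u=0$. Lemma 3 and Fatou's lemma give
$$\mathbb EF_\lambda(v_*)\le\mathbb EY\le\liminf\mathbb EY_T<\infty.$$
Therefore $\mathbb EY_T\to\mathbb EY<\infty$, and the nonnegative variables $Y_T$ are uniformly integrable. Both claims follow.

**Case 2: $\lambda=0$ and Assumption 2(b) holds.** Let $u\in(0,1)$ be a value that is not an atom of $\kappa$. Combine (12) with (11) at a level $u'<u$. Letting $u'\uparrow u$ and $\varepsilon\downarrow0$ gives (15), which is finite because $F_0(v_*)\le C\kappa^{-d}$.

Now fix $\varepsilon=1/2$. By (2), (9) and dominated convergence, $\mathbb E[\lambda_TY_T]=\mathbb EG\to0$.

For $u\ge4\tau$, (9) and (12) give $\mathbb E[Y_T;\kappa>u]\le Cu^{-d}$. For $u<4\tau$, we have $\mathbb EY_T\le CT^{1/2}\le Cu^{-3/(2\delta)}$. Thus, with $k=\max\{d,3/(2\delta)\}$,
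$$\mathbb P(Y_T>x)\le\mathbb P(\kappa\le u)+Cu^{-k}/x\le Cu^\gamma+Cu^{-k}/x$$
for all $u\in(0,1]$. Taking $u=x^{-1/(k+\gamma)}$ for $x\ge1$ gives a polynomial tail, uniformly in large $T$. So $\log(1+Y_T)$ is uniformly integrable, and both claims hold.

**Conclusion for finite $\lambda$.** Lemma 3 gives
$$Y\ge\int_0^\infty\frac{e^{-s}}s\,g_\lambda(M(s))\,ds\ge\int_0^\infty\frac{e^{-s}}s\,g_\lambda\big(v_*\psi(s,Z)\big)\,ds.$$
On the open set $\{\kappa>u\}$, the expectation of the last expression is the right side of (15). By Fatou's lemma and (15), both inequalities are therefore almost sure equalities.

The function $g_\lambda$ is strictly increasing on $[0,\infty]$. Hence $M(s)=v_*\psi(s,Z)$ for almost every $s$, and then for every $s$ by monotonicity of $M$ and continuity of $\psi$. Since $M\ge v\psi\ge v_*\psi$, we also have $v=v_*$. Lemma 4 now proves (3).

**Conclusion for $\lambda=\infty$.** Policies satisfying (2) exist for $L=1$. So the argument above already shows that $\sup_\pi\mathcal I_T(\pi)$ has the expansion (3). When $\lambda=\infty$, condition (2) and Proposition 4(i) give
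$$\mathcal I_T(\pi_T)\ge\sup_\pi\mathcal L_T(\pi,L)-o(1)=\sup_\pi\mathcal I_T(\pi)-o(1).$$

Finally, (3) forces equality in (14). Every subsequential limit therefore has $v=v_*$, which means $\det A=D(\theta_0)$. This proves the last assertion. ∎

## B Counterexamples

**Proof of Proposition 2.** Let $\theta$ be a sequence of independent fair bits. A *safe* design reveals one chosen bit. A *risky* design reveals $K$ chosen bits with probability $1/3$, and otherwise reports failure. Always querying fresh bits with risky designs gives EIG $\frac K3T\log2$. Doing so with safe designs gives cutoff rate $T\log2$.

If $m$ bits have been revealed, the conditional expected loss is $f(m)=\mathbb E\log(1+\mathrm{Bin}(L,2^{-m}))$. With $x=L2^{-m}$,
$$\frac x{1+x}\log2\le f(m)\le x\log2.$$
Given $\theta_0$ and the seed, let $k$ be the number of risky designs that a policy would use if all of them failed. That scenario has probability $(2/3)^k$ and reveals at most $T-k$ bits. So $\mathbb EG\ge\mathbb E[(2/3)^kf(T-k)]$.

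For $1\le k\le T$,
$$(2/3)^k-2^{-k}\ge\tfrac14(2/3)^T>L2^{-T}.$$
Together with the bounds on $f$, this gives $(2/3)^kf(T-k)>f(T)$. The safe policy has expected loss $f(T)$, so a maximizer must have $k=0$ almost surely. It then reveals at most $T$ bits. ∎

**Proof of Proposition 4(ii).** Let $\theta$ be uniform on $(-1,1)$, and let $b\ge2$. There are two designs, with outcomes $N(\theta,1)$ and $N(e^{b\theta}/b,1)$. Take $w$ uniform.

Assumption 1 holds with $B=C/(1-|\theta|)$. Both mean functions are bi-Lipschitz, so $\kappa$ is bounded below and every sequence of policies is exploring.

Consider static designs that use the second design a limiting fraction $x$ of the time. Then $A=J_x:=1-x+xj$, where $j=e^{2b\theta_0}$. Since $\lambda=0$, Lemmas 3–5 give
$$\mathbb EY_T\to c_1\,\mathbb EJ_x^{-1/2},\qquad\mathcal I_T-\tfrac12\log T\to c_2+\tfrac12\mathbb E\log J_x,$$
where $c_1>0$ and $c_2$ do not depend on $x$. Every limiting fraction of static maximizers therefore minimizes $\mathbb EJ_x^{-1/2}$. Splitting the expectation at $\theta_0=0$,
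$$2\frac d{dx}\mathbb EJ_x^{-1/2}=\mathbb E\frac{1-j}{J_x^{3/2}}\ge\frac14-\frac1{4b}\int_0^\infty\frac{dt}{(1+xt)^{3/2}}=\frac14-\frac1{2bx}.$$
So any minimizer has $x\le2/b$. With $\ell=\log(b/2)$, this gives
$$\mathbb E\log J_x\le\log2+\mathbb E(2b\theta_0-\ell)_+=\log2+\frac{(2b-\ell)^2}{8b}.$$
On the other hand, $\mathbb E\log J_{1/2}\ge b/2-\log2$. The limiting shortfall in EIG is thus at least $\ell/4-\ell^2/(16b)-\log2$, which exceeds $K$ for large $b$. ∎

## C Example Details

We prove Proposition 5. Both objectives are invariant under reparametrization and under merging parameters that have identical likelihoods.

We will twice use the following criterion. If
$$H(\theta,\theta')\ge c(1+|\theta|)^{-k}\min\{|\theta-\theta'|,1\}\quad\text{for all }\theta,\theta',\tag{16}$$
then $\kappa(\theta)\ge c'(1+|\theta|)^{-k}$. Indeed, for small $c'$, an $H$-ball of that radius lies in a Euclidean ball of radius $1/2$, and (16) applies to each pair of its points. We also use that $\sqrt2H$ dominates the total variation distance between the laws of $(\xi,y)$.

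### C.1 Location finding

Here $\theta=(x_1,x_2)$ consists of independent standard normal points in $\mathbb R^2$. The log observation is Gaussian with fixed variance and mean $\log\mu$, where
$$\mu(\theta,\xi)=b+\sum_{i=1}^2\frac1{m+|\xi-x_i|^2},\qquad b=10^{-1},\quad m=10^{-4}.$$
Put $\bar x=(x_1+x_2)/2$ and $z=(x_1-x_2)/2$. Order the sources so that the first coordinate $z_1$ is positive.

The function $\log\mu$ and its first three derivatives in $\theta$ are uniformly bounded. This gives the likelihood-ratio condition in Assumption 2(b). It also gives Assumption 1, with $B=C(1+|\theta|+1/z_1+1/p(\theta))$.

Let $w$ have density proportional to $(1+|\xi|)^{-3}$, and put $f=\mu(\theta,\cdot)-\mu(\theta',\cdot)$. Since $\mu$ ranges over a compact subset of $(0,\infty)$, we have $H\ge c\|f\|_{L^2(w)}$.

*The distance controls two moments.* Write $f=P/Q$, where $Q$ is the product of the four quadratic denominators and $P$ is a polynomial of degree at most $6$. Let $\Delta_1$ and $\Delta_2$ be the differences in $\sum_ix_i$ and $\sum_ix_ix_i^\top$ between $\theta$ and $\theta'$. Expansion at infinity gives
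$$f(\xi)=\frac{2\xi\cdot\Delta_1}{|\xi|^4}+\frac{\xi^\top(4\Delta_2-(\operatorname{tr}\Delta_2)I)\xi}{|\xi|^6}+O(|\xi|^{-5}).$$
Let $\sigma$ be the sum of all four sources. The homogeneous parts of $P$ of degrees $5$ and $4$ are then
$$2|\xi|^4\,\xi\cdot\Delta_1\qquad\text{and}\qquad|\xi|^2\big\{\xi^\top(4\Delta_2-(\operatorname{tr}\Delta_2)I)\xi-4(\xi\cdot\Delta_1)(\xi\cdot\sigma)\big\}.$$

Put $\varrho=1+|\theta|+|\theta'|$. On the unit disc $Q\le C\varrho^8$, so by equivalence of norms every coefficient of $P$ is at most $C\varrho^8H$ in magnitude. The map $\Delta\mapsto4\Delta-(\operatorname{tr}\Delta)I$ is invertible. Hence $|\Delta_1|\le C\varrho^8H$ and $\|\Delta_2\|\le C\varrho^9H$.

Now $\sum_ix_ix_i^\top=2\bar x\bar x^\top+2zz^\top$, and $\|zz^\top-z'z'^\top\|_F\ge|z-z'||z+z'|/\sqrt2$. Therefore
$$|\bar x-\bar x'|+|z-z'|\,|z+z'|\le C\varrho^9H(\theta,\theta').\tag{17}$$

*The identifiability radius.* Put $r=1+|\theta|$, and suppose that one source of $\theta'$ has norm at least $100r$. Consider the half of the annulus $10r\le|\xi|\le20r$ that faces away from its other source. On this set,
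$$\mu(\theta,\xi)-b\ge1.6|\xi|^{-2},\qquad\mu(\theta',\xi)-b\le1.1|\xi|^{-2}.$$
The set has $w$-mass at least $c/r$, so $H(\theta,\theta')\ge cr^{-3}$.

Take $u=c'r^{-9}\min\{z_1,1\}^2$ with $c'$ small. Every $\theta'$ in the $H$-ball of radius $u$ about $\theta$ then has $|\theta'|\le200r$. By (17) it also has $|z-z'|\le z_1/2$. Applying (17) to any two points $t,t'$ of this ball gives $H(t,t')\ge u|t-t'|$. Thus $\kappa(\theta)\ge u$, and $\mathbb E\kappa^{-1/4}<\infty$.

*Close pairs.* For small $\eta$, two prior draws both have norm at most $\log(1/\eta)$, except with probability $O(\eta^4)$. On that event, $H\le\eta$ implies
$$|\bar x-\bar x'|\le\eta',\qquad|z-z'|\,|z+z'|\le\eta',\qquad\text{where }\eta'=C\eta\log^9(1/\eta).$$
These conditions are invariant under relabelling the sources, so we may compute with the original prior. Under it, $\bar x-\bar x'$, $z-z'$ and $z+z'$ are independent planar Gaussians.

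The norm of a planar Gaussian has a finite moment of order $-7/4$. By Markov's inequality, the two conditions have joint probability $O(\eta'^{\,2+7/4})=O(\eta^{7/2})$. So Assumption 2(b) holds with $a=1/2$.

### C.2 Hyperbolic temporal discounting

Let $\theta=(t,\alpha)$, where the log discount rate $t$ is Gaussian and $\alpha>0$ is half-normal. A design consists of an immediate reward $x\in(0,100)$ and a delay $e^\ell$. With $\Phi$ the standard normal distribution function,
$$\mathbb P(y=1)=0.01+0.98\,\Phi\big((V-x)/\alpha\big),\qquad V=100/(1+e^{t+\ell}).$$
The first three derivatives of the log-likelihood are bounded by $C(1+\alpha^{-3})$. So Assumption 1 holds with $B=C(1+|\theta|+\alpha^{-3}+1/p(\theta))$.

Under $w$, let $x$ be uniform and let $\ell$ be an independent Cauchy variable. The event $t+\ell\in[0,1]$ has probability at least $c/(1+t^2)$. On it, $V\in[26,50]$ and $|V-V'|\ge c\min\{|t-t'|,1\}$.

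Let $[\cdot]$ denote clipping to $[0,100]$, and let $Z\sim N(0,1)$. The area between two distribution functions equals the area between their quantile functions, so
$$\int_0^{100}\Big|\Phi\Big(\frac{V-x}\alpha\Big)-\Phi\Big(\frac{V'-x}{\alpha'}\Big)\Big|dx=\mathbb E\big|[V+\alpha Z]-[V'+\alpha'Z]\big|.$$
Restrict to $\frac12\le(1+\alpha)|Z|\le1$, with the sign of $Z$ chosen so that $(\alpha-\alpha')Z$ and $V-V'$ have the same sign. Then $V+\alpha Z\in[25,51]$, and the expectation is at least
$$c(1+\alpha)^{-2}\min\{|V-V'|+|\alpha-\alpha'|,1\}.$$
This proves (16) with $k=4$, and Assumption 2(a) follows.

### C.3 Death process

Let $\theta$ be the logarithm of the infection rate, whose prior is a normal distribution truncated to $(0,\infty)$. Then $y\sim\mathrm{Bin}(50,1-e^{-x})$ with $x=\xi e^\theta$. Up to a term not involving $\theta$, the log-likelihood is
$$y\log(1-e^{-x})-(50-y)x.$$
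The first three $\theta$-derivatives of the first term are uniformly bounded. Those of the second term equal $-(50-y)x$, and $\mathbb E(50-y)^2\le2500e^{-x}$. On a parameter interval of length at most $1$, the value of $x$ changes by at most a factor $e$, so the required moments are uniformly bounded. Assumption 1 therefore holds with $B=C(1+|\theta|+e^{2\theta}+1/p(\theta))$.

Under $w$, let $\log\xi$ be Cauchy. The event $\theta+\log\xi\in[0,1]$ has probability at least $c/(1+\theta^2)$. On it, the means of $y/50$ under $\theta$ and $\theta'$ differ by at least $c\min\{|\theta-\theta'|,1\}$, which bounds the total variation distance from below. This proves (16) with $k=2$. Since $\theta$ has moments of all orders, Assumption 2(a) holds. ∎
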